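\documentclass[aps,onecolumn,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Macroscopic chaos induced by shared noise in coupled quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise shared by a neural population is usually expected to entrain it, so that repeating the input reproduces the population rate. We prove that this can fail in the exact mean-field description of globally coupled quadratic integrate-and-fire neurons with Lorentzian heterogeneity and instantaneous synapses. For fully correlated noise of any intensity $D>0$, any heterogeneity $\Delta>0$ and any mean drive, the largest Lyapunov exponent is positive at large excitatory coupling $J$. It is asymptotic to $C_1[D^2/(\Delta J)]^{1/3}$, with an explicit $C_1\approx0.45$. Two trials with the same input and different initial states then fail to converge, although the noiseless equations have a globally attracting focus. Chaos also occurs for every $J\neq0$ if the drive is positive and $\Delta$ and $D$ are suitably small, and it never occurs for $J=0$. For excitatory coupling and noise with correlation coefficient $c<1$, we prove a corresponding weak-damping limit over any fixed number of relaxation times, without truncating the cumulant hierarchy. At strong coupling, the limiting dynamics changes from reliable to chaotic at correlations of order $\Delta^2/(JD)$.
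\end{abstract}

\maketitle

\section{Introduction}
Systems that receive the same random input often forget their initial states and come to move together. This happens for animal populations in a shared environment \cite{moran} and for limit-cycle oscillators under weak common noise \cite{pikovsky,teramae}. The criterion is the sign of the largest Lyapunov exponent. A negative exponent draws nearby responses together, while a positive one, which can arise for nonisochronous oscillators \cite{goldobin05}, drives them apart.

In neuroscience the same property is called reliability. A single neuron can repeat its spike times when a fluctuating current is replayed \cite{mainen}. Recurrent coupling can destroy the reliability of individual spikes \cite{fukai,lsy,lajoie}, but simulations indicate that the pooled response of many neurons tends to remain reliable \cite{lsy}. It is therefore natural to ask whether the rate of an infinite population is determined by the history of its shared input. The answer decides whether that rate can be predicted from the input in a single trial, or only in distribution.

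Quadratic integrate-and-fire (QIF) networks allow this question to be posed exactly. The Ott--Antonsen and Lorentzian reductions \cite{oa,mpr} give two equations for the rate and the mean voltage, in which chaos has been found numerically under periodic forcing \cite{mpr,contreras}. Independent Gaussian noise replaces the two equations by an infinite hierarchy of pseudo-cumulants \cite{gvt}. Wang and Zheng \cite{wz} truncated this hierarchy for a mixture of shared and independent noise. They found that correlations lower the mean rate and cause switching between two states. These are statistical properties of a single trial, and they leave open whether a trial can be reproduced.

The mechanism we shall find is shear-induced chaos \cite{linyoung}. Its $2/3$ power law goes back to Pinsky and Wihstutz \cite{pw}, and was derived for perturbed Hamiltonian systems by Baxendale and Goukasian \cite{bg}. The closest rigorous results concern the rotationally symmetric Hopf normal form with isotropic noise. For that system Chemnitz and Engel \cite{ce} proved that the exponent can be positive, and Baxendale \cite{bax} found its growth at large shear, also when the noiseless system has a stable focus. We borrow the change of norm of Ref.~\cite{pw} and, as in Ref.~\cite{ce}, pass to the limit in stationary laws of the tangent direction. The network, however, has a single shared noise source, no rotational symmetry and no freely adjustable shear. With independent noise it is also infinite dimensional.

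In this paper we establish two results. (i) For fully correlated noise, we determine the Lyapunov exponent of the network asymptotically in a weak-damping regime. It is positive at strong excitation, whatever the noise intensity, heterogeneity and drive, and the rates of two trials then keep a positive mean-square distance. (ii) For partially correlated noise and excitatory coupling, we derive the joint scaling limit of several trials from the untruncated model, over a fixed number of relaxation times. In that limit, raising the correlation at fixed noise intensity destroys reliability. To our knowledge, (i) is the first proof that shared noise makes the macroscopic variables of a spiking mean-field model chaotic. All proofs are given in the Appendices.

\section{Model}
We use the network of Ref.~\cite{wz},
\begin{equation}
\dot V_j=V_j^2+\eta_j+I_0+Jr(t)+\sqrt c\,\xi_c(t)+\sqrt{1-c}\,\tilde\xi_j(t),
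\end{equation}
with threshold and reset at $\pm\infty$. Here $r$ is the population rate, and $\xi_c,\tilde\xi_j$ are independent Gaussian white noises with correlation $2D\delta(t-t')$, $D>0$. The $\eta_j$ are Lorentzian with median $\bar\eta$ and half-width $\Delta>0$. We write $\eta=\bar\eta+I_0$.

Let the initial voltages be Lorentzian. For given paths of both noises the Lorentzian ansatz \cite{mpr} is exact, so the infinite network is described by
\begin{equation}
dW=(W^2+\eta+i\Delta+Jr)\,dt+\sqrt{2cD}\,dB+\sqrt{2(1-c)D}\,dB',\qquad v+i\pi r=\E'W.
\label{full}
\end{equation}
Here $B,B'$ are independent real Brownian motions, $\E'$ averages over $B'$ only, $v$ is the mean voltage, and $W(0)$ is a point of the upper half-plane. We take Eq.~\eqref{full} as the definition of the thermodynamic limit. It involves no closure: by It\^o's formula, $\ln\E'e^{ixW}$ with $x>0$ solves the equation for the logarithm of the characteristic function from which Refs.~\cite{gvt,wz} start. For $c=1$ it reduces to
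\begin{equation}
\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\eta+Jr-\pi^2r^2+\xi_c(t).
\label{mpr}
\end{equation}
By \emph{trials} we mean solutions with the same shared noise $B$ and possibly different initial states.

Let $(r_*,v_*)$ be the noiseless equilibrium of highest rate. Thus $y_*=\pi r_*$ is the largest root of
\begin{equation}
y-\frac{\eta}{y}-\frac{\Delta^2}{4y^3}=\frac J\pi ,
\label{equil}
\end{equation}
and $v_*=-\Delta/(2y_*)$. We use the dimensionless parameters
\begin{equation}
k=\frac{J}{\pi y_*},\quad \delta=\frac{\Delta}{y_*^2},\quad \Theta=\frac{cD}{2\Delta y_*},\quad \omega=\sqrt{4-2k+\delta^2},\quad b=-\frac{12-k}{3\pi\omega^5}\,\frac{cJD}{\Delta^2}.
\label{par}
\end{equation}
For $k<2$ the equilibrium is a focus with relaxation rate $\Delta/y_*$. The parameter $\delta$ measures its damping, and $\Theta$ the variance of the relative fluctuations around it. The parameter $b$ will turn out to be the frequency shift caused by a typical fluctuation, divided by the relaxation rate.

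\section{Effects of common noise on macroscopic stability}
In this section $c=1$. Equation~\eqref{mpr} is then ergodic (Appendix~\ref{A}), and its largest Lyapunov exponent
\[
\lambda=\lim_{t\to\infty}\frac1t\ln\left\|\frac{\partial(r,v)(t)}{\partial(r,v)(0)}\right\|
\]
exists almost surely and is nonrandom \cite{arnold}.

We shall express $\lambda$ through the amplitude equation
\begin{equation}
dZ=(-Z+ib|Z|^2Z)\,ds+\sqrt2\,d\beta,
\label{amp}
\end{equation}
where $\beta$ is a complex Brownian motion with $\E|\beta(s)|^2=s$. Its stationary law is Gaussian with $\E|Z|^2=1$. If $u\in\mathbb C$ is a tangent vector, then $\chi=Z\bar u/|u|$ satisfies
\begin{equation}
d\chi=[-\chi-2ib(\re\chi)^2\chi]\,ds+\sqrt2\,d\tilde\beta,\qquad \frac{d}{ds}\ln|u|=-1-b\im(\chi^2),
\label{chi}
\end{equation}
with another such Brownian motion $\tilde\beta$. The diffusion $\chi$ is elliptic and $|\chi|=|Z|$, so it has a unique stationary law $\rho_b$. The largest exponent of Eq.~\eqref{amp} is therefore
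\begin{equation}
\Lambda(b)=-1-b\int\im(\chi^2)\,d\rho_b\le|b|-1.
\label{Lam}
\end{equation}
This function is even, by complex conjugation. It is continuous, by uniqueness of $\rho_b$ and because the law of $|\chi|$ does not depend on $b$.

\begin{theorem}\label{T1}
Let $c=1$. Consider a sequence of parameters along which, for some constants $C,\ell>0$,
\begin{equation}
\delta\to0,\qquad k\to k_0\in(-\infty,1]\setminus\{0\},\qquad \eta\ge-C\Delta,\qquad \Theta\le\delta^{\ell}.
\label{hyp}
\end{equation}
Then
\begin{equation}
\lambda=\frac{\Delta}{y_*}\Big[\Lambda(b)+o\big(1+|b|^{2/3}\big)\Big].
\label{main}
\end{equation}
Moreover, $\Lambda(b)\sim C_0|b|^{2/3}$ as $|b|\to\infty$, where $C_0=3^{1/3}\sqrt\pi\,\Gamma(4/3)/\Gamma(1/6)\approx0.410$.
\end{theorem}

The theorem does not require $b$ to stay bounded. This is what allows it to reach strong coupling with all other parameters fixed.

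\begin{corollary}\label{C1}
Let $c=1$.
\begin{enumerate}
\item[(a)] Fix any $\eta\in\mathbb R$, $\Delta>0$ and $D>0$. As $J\to+\infty$,
\begin{equation}
\lambda\sim C_1\left(\frac{D^2}{\Delta J}\right)^{1/3}>0,\qquad C_1=\left(\frac{121\pi}{288}\right)^{1/3}C_0\approx0.45.
\end{equation}
\item[(b)] Fix $\eta>0$ and any $J\neq0$, and put $D=\Delta^\alpha$. For all small $\Delta$, we have $\lambda>0$ if $1<\alpha<2$, and $\lambda<0$ if $\alpha>2$.
\item[(c)] If $J=0$, then $\lambda<0$ for all $\eta$, $\Delta$ and $D$.
\end{enumerate}
In (a) for large $J$, and in (b), Eq.~\eqref{mpr} without noise has a globally attracting focus.
\end{corollary}

Thus neither the noise nor the coupling produces chaos alone, and bistability is not needed. The frequency of the damped collective oscillation depends on its amplitude, with a coefficient proportional to $k(k-12)$ at weak damping. This shear turns a difference in amplitude between two trials into a difference in phase. The shared noise then acts differently on the two trials and turns the phase difference back into an amplitude difference. For large $|b|$ this loop outruns the damping.

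The instability also has a consequence for finite differences between trials.

\begin{theorem}\label{T2}
Under the hypotheses of Theorem~\ref{T1}, suppose that $\liminf\Lambda(b)>0$, as in the chaotic cases of Corollary~\ref{C1}. Far enough along the sequence, any two trials with distinct initial states satisfy
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T[r_1(t)-r_2(t)]^2\,dt>0\quad\text{almost surely}.
\end{equation}
\end{theorem}

\section{Loss of reliability driven by partially correlated noise}
We now return to Eq.~\eqref{full} with $0<c\le1$. We measure time in relaxation times, $s=\Delta t/y_*$, and describe a trial by its complex amplitude
\begin{equation}
Z^\delta(s)=\frac{e^{-i\omega s/\delta}}{y_*\sqrt{2\Theta}}\left[v-v_*+\frac{i\pi\omega}{2}(r-r_*)\right].
\label{Zdef}
\end{equation}

\begin{theorem}\label{T3}
Consider a sequence of parameters along which
\begin{equation}
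\delta\to0,\qquad k\to k_0\in(0,2),\qquad b\to b_0\in(-\infty,0),\qquad (1-c)D=O(\Delta^{3/2}).
\label{hyp3}
\end{equation}
Take finitely many trials of Eq.~\eqref{full} whose initial amplitudes $Z_j^\delta(0)$ converge, and fix $\tau>0$. With probability tending to one, the trials are uniquely defined for $0\le s\le\tau$. Their amplitudes converge jointly in law in $C[0,\tau]$ to solutions $Z_j$ of Eq.~\eqref{amp}, with $b=b_0$ and one common $\beta$. Almost surely, the limiting trials behave as follows.
\begin{enumerate}
\item[(a)] If $|b_0|<1$, then $Z_1(s)-Z_2(s)\to0$ exponentially.
\item[(b)] If $\Lambda(b_0)>0$, which holds for all large $|b_0|$, and $Z_1(0)\ne Z_2(0)$, then $\liminf_{\tau\to\infty}\tau^{-1}\int_0^\tau|Z_1-Z_2|^2ds>0$.
\end{enumerate}
\end{theorem}

The independent noise disappears from the limit, even when it is much stronger than the shared noise. To see what this means, fix $\eta$, $\Delta$ and $D$, and let $J\to\infty$ with
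\begin{equation}
c=c_0\,\frac{\Delta^2}{JD},\qquad\text{so that}\qquad |b_0|=\frac{11\,c_0}{12\sqrt2\,\pi}.
\end{equation}
The limiting population is reliable for $c_0<4.84$ and chaotic for large $c_0$. A shared fraction of the noise of order $1/J$ is therefore enough for the transition. Theorem~\ref{T3} also covers every fixed $c\in(0,1]$, with fixed $J,\eta>0$ and $D$ proportional to $\Delta^2\to0$.

Since Theorem~\ref{T3} is local, it applies as well to the high-activity state of a bistable network. At the point $J=15$, $\Delta=D=1$, $\eta=-3.45$ studied in Ref.~\cite{wz}, that state has $k\approx1.23$, $\delta\approx0.07$ and $|b|\approx5.7c$. The shear is thus appreciable there, although an asymptotic theorem does not decide the sign of the exponent at a given point.

\section{Conclusions}
Shared noise does not always entrain a QIF population. With fully correlated noise and strong excitation, the population rate is chaotic for every noise intensity, heterogeneity and drive. Even the exact firing-rate equations, supplied with the exact input, then fail to track a trial if the initial state is slightly wrong. In the weak-damping regimes treated here, reliability is controlled by the single parameter $b\propto cJD/\Delta^2$.

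Two questions remain open. First, for $c<1$ we take the limit $\delta\to0$ before the limit of long times. We have not proved that the infinite-dimensional system has a positive Lyapunov exponent at fixed parameters. Second, we have shown that $\Lambda$ is negative for $|b|<1$ and positive for large $|b|$, but not that it changes sign only once in between.

\appendix
\section{Derivation of the normal form}\label{A}
In the Appendices, voltage is measured in units of $y_*$ and time in units of $1/y_*$. Until Appendix~\ref{D} we take $c=1$. Then $w=v+iy$, with $y=\pi r$, obeys
\begin{equation}
dw=(w^2+1-k-\delta^2/4+i\delta+ky)\,dt+2\sqrt{\delta\Theta}\,dB.
\label{w}
\end{equation}
The Ermakov--Pinney substitution \cite{pinney} $q=y^{-1/2}$, with $P=-q\,[v+\delta/(2y)]$, gives
\begin{equation}
dq=P\,dt,\qquad dP=-[U'(q)+2\delta q^2P]\,dt-2\sqrt{\delta\Theta}\,q\,dB.
\label{lang}
\end{equation}
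Here $U=f_1+(1-k)f_2+\delta^2f_3$, and
\[
f_1=\frac1{2q^2}+\ln q-\frac12,\qquad f_2=\frac{q^2}2-\ln q-\frac12,\qquad f_3=\frac{(q^2-1)^2(q^2+2)}{24}.
\]
Each $f_i$ is positive except for a nondegenerate zero at $q=1$. Put $H=P^2/2+U$. We first collect the ergodicity and moment bounds that we need.

\begin{lemma}\label{L1}
Equation~\eqref{lang} does not explode and has a unique stationary law $\rho$, under which $w$ has all moments and $P$ is centered and independent of $q$. The ergodic theorem holds from every initial state. Under \eqref{hyp}, $U\ge f_1/2$ for small $\delta$, every fixed moment of $H/\Theta$ and of $v$ under $\rho$ stays bounded, and $H/\Theta$ converges in law to an exponential variable of mean one.
\end{lemma}

\begin{proof}
The potential grows like $q^{-2}$ at $0$ and like $q^6$ at infinity. The generator applied to $H$ equals $2\delta q^2(\Theta-P^2)$, which is at most a constant times $1+H-\inf H$. This excludes explosion.

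The Hamiltonian part of Eq.~\eqref{lang} preserves $\rho\propto e^{-H/\Theta}dq\,dP$. So does the remaining part, which at fixed $q$ is an Ornstein--Uhlenbeck process in $P$ of variance $\Theta$. H\"ormander's condition holds, so the process is strong Feller and has transition densities. Bounded invariant functions are then continuous, and $\rho$ is ergodic because it has full support on a connected set. Transition laws are absolutely continuous with respect to $\rho$. This gives the ergodic theorem from every point, and hence uniqueness.

Under \eqref{hyp} we have $k\le1+C\delta$. Choose $q_0$ such that $Cf_2\le\sqrt{f_1f_3}$ for $q\ge q_0$. For $q\le q_0$ the ratio $f_2/f_1$ is bounded. Hence $C\delta f_2\le(f_1+\delta^2f_3)/2$ everywhere for small $\delta$, and $U\ge f_1/2$. Since $\Theta\to0$, the remaining claims follow by Laplace's method at $q=1$.
\end{proof}

Next we straighten the Hamiltonian flow near $(q,P)=(1,0)$. Let $X=\operatorname{sgn}(q-1)\sqrt{2U}$ and $z_1=(P+iX)/\sqrt2$. Along that flow $\dot z_1=igz_1$, where $g=X'(q)$ and $X'(1)=\omega$. Let $1/\Omega(|z_1|^2)$ be the average of $1/g$ over the circle through $z_1$, and put
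\[
h(z_1)=\frac1{2\pi}\int_0^{2\pi}\varphi\,\Big(\frac\Omega g-1\Big)(e^{i\varphi}z_1)\,d\varphi,\qquad z=z_1e^{ih(z_1)}.
\]
Integration by parts shows that the angular derivative of $h$ is $\Omega/g-1$. Therefore
\begin{equation}
\dot z=i\Omega(|z|^2)z,\qquad |z|^2=H,\qquad z=\frac{P+i\omega(q-1)}{\sqrt2}+O(|z|^2).
\label{chart}
\end{equation}
This chart is analytic on a fixed disc $|z|\le z_0$, uniformly for $(k,\delta)$ near $(k_0,0)$, provided $k_0<2$.

The third and fourth derivatives of $U$ at $1$ are $U_3=2k-12+5\delta^2$ and $U_4=60-6k+15\delta^2$. The coefficient of $X^3$ in the inverse series $q(X)$ is $c_3=(5U_3^2-3\omega^2U_4)/(72\omega^7)$, and averaging $dq/dX$ gives $1/\Omega(H)=1/\omega+3c_3H+O(H^2)$. Thus
\begin{equation}
\Omega'(0)=\frac{2k(k-12)}{3\omega^5}+O(\delta^2),\qquad \frac{\Theta}{\delta}\,\Omega'(0)=b\,[1+o(1)]\quad\text{if }k_0\ne0.
\label{twist}
\end{equation}
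In particular, $|b|$ is comparable to $\Theta/\delta$.

It\^o's formula now turns Eq.~\eqref{lang} into
\begin{equation}
dz=[i\Omega z+\delta G(z)+\delta\Theta G_1(z)]\,dt+\sqrt{2\delta\Theta}\,S(z)\,dB.
\label{z}
\end{equation}
The coefficients are smooth and given by
\[
G=-2q^2P\,\partial_Pz=-z-\bar z+O(|z|^2),\qquad G_1=2q^2\partial_P^2z,\qquad S=-\sqrt2\,q\,\partial_Pz=-1+O(|z|).
\]
Put $Z=z/\sqrt\Theta$ and $s=\delta t$, and let $u$ be a tangent vector in the variable $Z$. Here and below, $B$ denotes a standard Brownian motion in the current time variable. Then
\begin{align}
dZ&=\big[i\delta^{-1}\Omega Z-Z-\bar Z+O(\sqrt\Theta(1+|Z|^2))\big]ds-\big[\sqrt2+O(\sqrt\Theta|Z|)\big]dB,\label{Z}\\
du&=\big[i\delta^{-1}\Omega u+2i\tilde b\re(\bar Zu)Z-u-\bar u+O(\sqrt\Theta(1+|Z|)|u|)\big]ds+O(\sqrt\Theta|u|)\,dB,\label{u}
\end{align}
where $\tilde b=\Theta\,\Omega'(\Theta|Z|^2)/\delta=b\,[1+o(1)+O(\Theta|Z|^2)]$. The fast rotation will be removed with the following elementary averaging lemma.

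\begin{lemma}\label{L2}
Let $K\to\infty$, and let $\vartheta$ be adapted phases with $\dot\vartheta/K\to1$ uniformly on $[0,\tau]$ in probability. If the processes $f$ are tight in $C[0,\tau]$, then $\int_0^se^{\pm2i\vartheta}f\,ds'\to0$ uniformly in probability. Also, $\int_0^se^{-i\vartheta}dB$ converges in law to the complex Brownian motion $\beta$.
\end{lemma}

\begin{proof}
For constant $f$, insert the factor $\dot\vartheta/K$ at a cost $o(1)$ and integrate exactly. Tightness allows a general $f$ to be approximated by step functions. The two brackets of $\int e^{-i\vartheta}dB$ are $s$ and $\int e^{-2i\vartheta}ds'\to0$, so the martingale central limit theorem \cite{ek} applies.
\end{proof}

\section{Proof of Theorem~\ref{T1} and Corollary~\ref{C1}}\label{B}
A tangent vector $w'$ of Eq.~\eqref{w} satisfies $\dot w'=2ww'+k\im w'$. If $\psi$ is its angle, then
\begin{equation}
\frac{d}{dt}\ln|w'|=Q=2v+k\sin\psi\cos\psi.
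\label{Q}
\end{equation}
For a stationary law $\nu$ of $(w,\psi)$, put $\lambda(\nu)=\int Q\,d\nu$. Every such $\nu$ has marginal $\rho$. The largest exponent equals $\lambda(\nu)$ for some $\nu$ \cite{arnold}: take a limit of time-averaged laws, started from $\rho$ and a uniform angle. We shall prove that for \emph{every} choice of stationary laws $\nu$,
\begin{equation}
\lambda(\nu)/\delta=\Lambda(b)+o(1+|b|^{2/3}).
\label{goal}
\end{equation}
In the original units this gives Eq.~\eqref{main}.

Passing to subsequences, we may assume that either $b\to b_0\in\mathbb R$ or $b\to\pm\infty$. Put $M=1$ in the first case and $M=|b|^{1/3}$ in the second, and use the time $\sigma=M^2s$. Inside the chart, measure tangent vectors by
\[
\mathcal N=(|u|^2+a^2)^{1/2},\qquad a=M\re(\bar Zu).
\]
Outside the chart put $\mathcal N=|w'|$. Since $1/\delta\le\Theta^{-1/\ell}$, we have $|\ln(\mathcal N/|w'|)|=O(\ln(1/\Theta))$ everywhere. Start the process from $\nu$, with $\mathcal N(0)=1$. Stationarity gives
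\begin{equation}
\frac{\lambda(\nu)}{\delta M^2}=\E\ln\mathcal N(\sigma=1).
\label{FK}
\end{equation}

\emph{Step 1: excursions are negligible.} By Lemma~\ref{L1}, the initial state lies in $|z|<z_0/2$ except with probability $O(\Theta^p)$, for every $p$. Stop the process when it leaves the chart. The rotation in Eq.~\eqref{Z} does not change $|Z|$. It\^o's formula, the Burkholder--Davis--Gundy inequality and the stationary moments of $|Z|^2=H/\Theta$ therefore give $\E\sup_{\sigma\le1}|Z|^{2p}=O(1)$.

It follows that the process stays in the chart for $\sigma\le1$, except with probability $O(\Theta^p)$. By Eq.~\eqref{Q} and Lemma~\ref{L1}, the $L^2$ norm of $\ln\mathcal N(1)$ is at most a fixed power of $1/\Theta$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to Eq.~\eqref{FK}.

\emph{Step 2: tightness.} Let $\vartheta=\int\Omega\,dt$, and multiply $Z$ and $u$ by $e^{-i\vartheta}$, keeping their names. This leaves $a$ and $\mathcal N$ unchanged. Equations~\eqref{Z} and \eqref{u} become
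\begin{equation}
\begin{aligned}
dZ&=-M^{-2}(Z+e^{-2i\vartheta}\bar Z)\,d\sigma-\sqrt2M^{-1}e^{-i\vartheta}dB+\mathcal E,\\
du&=\big[2i\tilde bM^{-3}aZ-M^{-2}(u+e^{-2i\vartheta}\bar u)\big]d\sigma+|u|\,\mathcal E,\\
da&=-\sqrt2\re(e^{-i\vartheta}\bar u)\,dB+O(M^{-1}|Z||u|)\,d\sigma+|u|\,\mathcal E.
\end{aligned}
\label{sys}
\end{equation}
Each $\mathcal E$ is a differential whose $d\sigma$ and $dB$ coefficients are $O(\sqrt\Theta(1+|Z|^2))$. The shear does not appear in $da$, because $\re(\bar Z\,iZ)=0$.

The factor $\tilde bM^{-3}$ is bounded in the chart. Hence the coefficients of $d\ln\mathcal N$ are $O(1+|Z|^2)$, and $\sup_{\sigma\le1}|\ln\mathcal N|$ is bounded in $L^2$ for the stopped process. Consequently $(Z,u,a)$ is tight in $C[0,1]$, and the expectation in Eq.~\eqref{FK} passes to any limit in law. Lemma~\ref{L2} applies with $K=\omega/(\delta M^2)$, since $\delta M^2=O(\delta+\delta^{1/3}\Theta^{2/3})\to0$.

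\emph{Step 3: bounded shear.} Let $M=1$. By Lemma~\ref{L2}, every limit solves
\begin{equation}
dZ=-Z\,ds+\sqrt2\,d\beta,\qquad du=[-u+2ib_0\re(\bar Zu)Z]\,ds.
\label{lim}
\end{equation}
Then $\chi=Z\bar u/|u|$ and $\ln|u|$ obey Eq.~\eqref{chi} with $b=b_0$. Before the limit, $\chi$ is a function of the stationary process $(w,\psi)$, because it does not involve $\vartheta$. Its limit is therefore stationary, with law $\rho_{b_0}$. The ratio $\mathcal N^2/|u|^2=1+(\re\chi)^2$ is stationary too. The right side of Eq.~\eqref{FK} thus tends to $\Lambda(b_0)$.

\emph{Step 4: large shear.} Let $M\to\infty$. In any limit, $Z$ is constant in time and $|Z|^2$ is exponential with mean one. We have $\re(\bar Zu)=\lim a/M=0$ and $du=\pm2iaZ\,d\sigma$. The process $a$ is a continuous local martingale. Its bracket is $\int|u|^2d\sigma$, by Lemma~\ref{L2} and the identity
\[
2[\re(e^{-i\vartheta}\bar u)]^2=|u|^2+\re(e^{-2i\vartheta}\bar u^2).
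\]
Writing $u=\pm ixZ/|Z|$ with $x$ real, we obtain
\begin{equation}
dx=2|Z|a\,d\sigma,\qquad da=x\,d\hat B,
\label{nil}
\end{equation}
where $\hat B$ is a Brownian motion independent of the initial data. The triple $(|Z|,x/\mathcal N,a/\mathcal N)$ is stationary, for the same reason as in Step~3.

For fixed $|Z|>0$, Eq.~\eqref{nil} is the nilpotent system of Ref.~\cite{pw}. Its direction has a unique stationary law on the projective line. When $2|Z|=1$, its exponent is \cite{ax} (see also Ref.~\cite{bax}, Sec.~3.2)
\[
\gamma_0=\frac{\pi}{2^{1/3}3^{1/6}\Gamma(1/3)^2}=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}.
\]
Rescaling time and $a$ gives $\gamma_0(2|Z|)^{2/3}$ in general. Conditioning on $|Z|$, we find that the right side of Eq.~\eqref{FK} tends to $2^{2/3}\gamma_0\Gamma(4/3)=C_0$.

Steps 2 and 4 also apply to the system \eqref{lim} as $|b_0|\to\infty$, with the oscillating terms and $\mathcal E$ absent. They give $\Lambda(b)\sim C_0|b|^{2/3}$. Together with the continuity of $\Lambda$, this proves Eq.~\eqref{goal} in both cases, and hence Theorem~\ref{T1}. \hfill$\square$

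\begin{proof}[Proof of Corollary~\ref{C1}]
In (a) we have $y_*\sim J/\pi$, $k\to1$ and $\Theta=O(\delta^{1/2})$, so \eqref{hyp} holds. Also $|b|\sim11JD/(12\sqrt2\,\pi\Delta^2)$, and Eq.~\eqref{main} gives the result. In (b), $y_*$ has a positive limit and $k_0<1$ is nonzero. Moreover $\Theta$ is of order $\delta^{\alpha-1}$ and $|b|$ is of order $\Delta^{\alpha-2}$. The claim follows because $\Lambda(0)=-1$. In (c), Eq.~\eqref{Q} and $v=-P/q-\delta q^2/2$ give the exponent $-\delta\int q^2d\rho<0$.

Finally, the left side of Eq.~\eqref{equil} is increasing if $\eta>0$. For any $\eta$ it is increasing for large $y$ and bounded above on bounded intervals. The equilibrium is therefore unique in (b), and in (a) for large $J$. Without noise $\dot H=-2\delta q^2P^2$, so it attracts every solution by LaSalle's principle.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{C}
We use the following form of a known argument on repulsion from an invariant set \cite{bs,benaim}.

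\begin{lemma}\label{L3}
Consider a nonexplosive diffusion with polynomial drift $F$ and additive noise on a convex open subset of the plane. Suppose that its stationary law has all moments and that the ergodic theorem holds from every point. Suppose also that $\lambda(\nu)>0$ for every stationary law $\nu$ of the state and tangent direction. If $x_1(0)\ne x_2(0)$, then almost surely the empirical laws of the two trials $(x_1,x_2)$ are tight, and each limit point is a stationary law that gives no mass to the diagonal.
\end{lemma}

\begin{proof}
The difference $x_1-x_2$ solves a linear equation with matrix $A=\int_0^1DF(x_2+\theta(x_1-x_2))\,d\theta$. Its direction $n$ and its length obey
\[
\dot n=An-Qn,\qquad \frac d{dt}\ln|x_1-x_2|=Q=n\cdot An.
\]
The triple $(x_1,x_2,n)$ extends to a Feller process on the diagonal $x_1=x_2$, where $n$ is the tangent direction. The diagonal and its complement are both invariant.

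By the ergodic theorem for $x_1$ and $x_2$ separately, the empirical laws of the triple are tight and $Q$ is uniformly integrable under them. By the martingale law of large numbers, all their limit points are almost surely stationary \cite{benaim}. Write a limit along times $T_j$ as $p\nu_0+(1-p)\nu_1$, with $\nu_0$ on the diagonal and $\nu_1$ off it. Both parts are stationary.

Under $\nu_1$ the process $\ln|x_1-x_2|$ is finite and stationary. Hence $t^{-1}\int_0^tQ\,dt'\to0$ in probability, and $\int Q\,d\nu_1=0$. It follows that
\[
T_j^{-1}\ln|x_1(T_j)-x_2(T_j)|\to p\,\lambda(\nu_0).
\]
On the other hand, It\^o's formula and the ergodic theorem give $|x_i(T)|^2=O(T)$. This forces $p=0$.
\end{proof}

By Lemma~\ref{L1} and Eq.~\eqref{goal}, Lemma~\ref{L3} applies to Eq.~\eqref{w} far enough along the sequence. Suppose that the lower limit in Theorem~\ref{T2} vanished. Some limit point would then be a stationary law with $y_1=y_2$ at all times. Since $\dot y=2vy+\delta$ and $y>0$, it would also have $v_1=v_2$. It would thus be carried by the diagonal, which is impossible. \hfill$\square$

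\section{Proof of Theorem~\ref{T3}}\label{D}
In the scaled units the independent noise has intensity $\varepsilon=(1-c)D/y_*^3=O(\delta^{3/2})$, and $\Theta$ is comparable to $\delta$. We consider times $t\le\tau/\delta$.

\emph{Step 1: a moving frame.} For each trial, let $w$ start at $W(0)$ and receive the same input as $W$, including the recurrent current, but no independent noise. In this Appendix $y=\im w$. Put $m=\E'W-w$ and $\mu=\im m$. Then $w$ solves Eq.~\eqref{w} with the extra drift $k\mu$. This adds the term
\begin{equation}
k\mu S(z)\,dt/\sqrt2
\label{extra}
\end{equation}
to Eq.~\eqref{z}. The variable $\zeta=(W-w)/(W-\bar w)$ starts at $0$, lies in the unit disc, and satisfies
\begin{equation}
d\zeta=\Big[2iy\zeta-\frac\delta y\zeta(1-\zeta)+\frac{\varepsilon(1-\zeta)^3}{2y^2}\Big]dt+\sqrt{2\varepsilon}\,\frac{(1-\zeta)^2}{2iy}\,dB',\qquad m=2iy\,\E'\frac{\zeta}{1-\zeta}.
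\label{zeta}
\end{equation}

Consider $R=|\zeta|^2/(1-|\zeta|^2)=|W-w|^2/(4y\im W)$. It obeys
\[
dR=\Big[-\delta R\Big(\frac1y+\frac1{\im W}\Big)+\frac{\varepsilon}{2y\im W}\Big]dt+\sqrt{2\varepsilon}\,\frac{\re(W-w)}{2y\im W}\,dB'.
\]
We have $y/\im W\le2+4R$. While $1/2\le y\le2$, the drift of $R$ is therefore at most $C\varepsilon(1+R)$, and its bracket grows at a rate at most $C\varepsilon R(1+R)$. Induction on the integer $p$, with Gronwall's inequality, gives
\begin{equation}
\E'R^p\le C_p(\varepsilon t)^p=O(\delta^{p/2}).
\label{R}
\end{equation}

Note that $|\zeta|^2\le R$ and $|1-\zeta|^{-1}\le2(1+R)$. The coefficients of Eq.~\eqref{zeta} are Lipschitz in $(\zeta,y)$, so $m$ is a causal functional of the path $y$ that is Lipschitz in the supremum norm. Picard iteration then gives a unique local solution $w$, and hence a unique local solution of Eq.~\eqref{full}.

Fix a large $L$, and stop when $|Z|=|z|/\sqrt\Theta$ reaches $L$ in one of the trials. Until then $z$ and $y-1$ are $O(\sqrt\delta)$. All estimates below are uniform up to this time, and $O_P$ denotes a bound in probability.

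\emph{Step 2: the size of $m$.} Let $m_n=\E'\zeta^n$. By Eq.~\eqref{R}, the quantities $m_7$, $m_8$ and $\E'|\zeta^7/(1-\zeta)|$ are $O(\delta^{7/4})$. Equation~\eqref{zeta} therefore gives
\begin{align}
m&=2iy\sum_{n=1}^6m_n+O(\delta^{7/4}),\label{msum}\\
\dot m_n&=2iny\,m_n+\varepsilon\alpha_ny^{-2}+O\Big(\delta\max_{1\le j\le6}|m_j|+\delta^{11/4}\Big),\qquad1\le n\le6,\label{mn}
\end{align}
where $\alpha_1=-\alpha_2=1/2$ and $\alpha_n=0$ for $n\ge3$.

Put $\phi=2\int y\,dt$ and $I_n=\int_0^te^{-in\phi}y^{-2}dt'$. Let $m_*\le1$ be the supremum over time of $|m_1|,\dots,|m_6|$, and $I_*$ that of $|I_1|,|I_2|$. Variation of constants and Gronwall's inequality yield
\begin{equation}
m_*\le C(\varepsilon I_*+\delta^{7/4}).
\label{mstar}
\end{equation}

By Eq.~\eqref{chart}, $y^{-2}=y+(6\sqrt2/\omega)\im z+O(\delta)$. The first term contributes $O(1)$ to $I_n$, because it integrates exactly. The last term also contributes $O(1)$. For the middle term, Eqs.~\eqref{z} and \eqref{extra} give
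\[
d(e^{-in\phi}z)=e^{-in\phi}\big\{[i(\omega-2n)z+O(\delta+m_*)]\,dt+O(\delta)\,dB\big\},
\]
and the same holds for $\bar z$ with $-\omega$ in place of $\omega$. Since $0<k_0<2$, the numbers $\omega$ and $2n\pm\omega$ stay away from zero. Integrating, we find $I_*=O_P(1)+O(m_*/\delta)$. As $\varepsilon/\delta\to0$, Eq.~\eqref{mstar} now gives
\begin{equation}
m_*=O_P(\delta^{3/2}),\qquad m=O_P(\delta^{3/2}).
\label{small}
\end{equation}

\emph{Step 3: the correction is not resonant.} By Eqs.~\eqref{mn} and \eqref{small},
\[
\frac d{dt}\big(e^{\pm i\omega t}m_n\big)=e^{\pm i\omega t}\big[i(2n\pm\omega)m_n+\varepsilon\alpha_n+O_P(\delta^2)\big].
\]
Hence $\int_0^te^{\pm i\omega t'}m_n\,dt'=O_P(\delta)$. Equation~\eqref{msum} gives $\mu S=-2\re\sum_{n\le6}m_n+O_P(\delta^{7/4})$. The total contribution of the term \eqref{extra} to $\tilde Z=e^{-i\omega t}Z$ is therefore
\[
\frac{k}{\sqrt{2\Theta}}\int_0^te^{-i\omega t'}\mu S\,dt'=O_P(\delta^{1/4}).
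\]

\emph{Step 4: the limit.} By Eq.~\eqref{twist}, $\delta^{-1}[\Omega(\Theta|Z|^2)-\omega]=b_0|Z|^2+o(1)$. Equation~\eqref{Z} and Step~3 show that, up to terms that vanish uniformly in probability,
\[
\tilde Z(s)=\tilde Z(0)+\int_0^s\Big[-\tilde Z+ib_0|\tilde Z|^2\tilde Z-e^{-2i\omega s'/\delta}\,\overline{\tilde Z}\Big]ds'-\sqrt2\int_0^se^{-i\omega s'/\delta}dB.
\]
The last integral is the same for all trials. The stopped processes are tight, and Lemma~\ref{L2} identifies every limit with stopped solutions of Eq.~\eqref{amp} driven by one common $\beta$. That equation has unique global solutions, so we may let $L\to\infty$. By Eqs.~\eqref{chart} and \eqref{small}, the amplitude \eqref{Zdef} differs from $-\tilde Z$ by a term that vanishes in probability. Equation~\eqref{amp} is invariant under $(Z,\beta)\mapsto(-Z,-\beta)$, which proves the convergence.

\emph{Step 5: two limiting trials.} Use the identity
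\[
|Z_1|^2Z_1-|Z_2|^2Z_2=\tfrac12(|Z_1|^2+|Z_2|^2)(Z_1-Z_2)+\tfrac12(|Z_1|^2-|Z_2|^2)(Z_1+Z_2).
\]
It gives
\[
\frac d{ds}\ln|Z_1-Z_2|\le-1+\frac{|b_0|}4|Z_1+Z_2|^2\le-1+\frac{|b_0|}2\big(|Z_1|^2+|Z_2|^2\big).
\]
The time average of the right side tends to $|b_0|-1$, which proves (a). By Eq.~\eqref{chi}, every stationary law of the state and tangent direction of Eq.~\eqref{amp} has exponent $\Lambda(b_0)$. Lemma~\ref{L3} then proves (b). \hfill$\square$

\end{document}
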